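# Minimax Limits on Feasible Information Criteria for the Synthetic Control Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria for the synthetic control method (SCM) contain a covariance penalty, which must be estimated when the error covariance is unknown. We determine how well this can be done in the worst case over donor matrices. The errors are Gaussian, the treated unit's mean lies in the convex hull of the donors, and the fit to $n$ periods has at most $d=o(n)$ degrees of freedom. Suppose the spectrum of stationary errors, or the variance function of independent errors, is $L$-Lipschitz with values in $[1/2,1]$. For $d\gg\sqrt n$, the minimax absolute error is asymptotic to $d\sqrt{Ld/n}$. We also obtain the exact constant for Hölder exponents below one. For homoskedastic errors with variance in $[1/2,1]$ and $d\gg n^{2/3}$, the minimax error is asymptotic to $d^2/(2n)$, half the worst-case error of the criterion of Pouliot, Xie, and Liu (2022). Every rule for tuning penalized SCM on a fixed grid containing zero, cross-validation included, has worst-case regret at least as large as these errors to first order. Least squares with $d$ regressors permits errors of smaller order.

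**Keywords**: Synthetic Controls, Information Criteria, Degrees of Freedom, Minimax Lower Bounds, Serial Correlation, Heteroskedasticity.

## 1 Introduction

Pouliot, Xie, and Liu (2022), henceforth PXL, show that the degrees of freedom of the synthetic control method equal the expected number of active donors minus one, for donors in general position. In this sense the choice of donors is free: the fit is charged as though its active donors had been fixed in advance. PXL turn the formula into information criteria by estimating the error covariance from the residuals. This paper asks how far those feasible criteria can be improved.

Our main finding is that *a donor pool with $d$ degrees of freedom can conceal a perturbation of the error covariance with trace nearly $d$, even when its rank far exceeds $d$*. The errors here have variance close to one. A regression on $d$ fixed variables, by contrast, alters the residual covariance only in rank $O(d)$. The choice of donors therefore has a cost once the covariance is unknown. We compute this cost for Gaussian errors and a correctly specified SCM.

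#### Robust information criteria

PXL give a heteroskedasticity-robust criterion, which they analyze for a fixed number of donors. They also give an autocorrelation-robust criterion, and leave open the effect of its kernel and bandwidth.

Suppose the spectrum or the variance function is Hölder with exponent $s\le1$, and $n^{2s/(3s+1)}\ll d\ll n$. We show that the minimax error in estimating the penalty is an explicit constant times $d\,(d/n)^{s/(s+1)}$. It is attained by averaging over flat bands of width proportional to $(d/n)^{1/(s+1)}$ and applying a degrees of freedom correction within each band. Classical bandwidth rules balance smoothing bias against sampling variance (Andrews, 1991). This one balances smoothing bias against what the donors can conceal.

#### Homoskedastic errors and tuning

Under homoskedasticity, PXL divide the residual sum of squares by $n-\widehat{\mathrm{df}}$. For $n^{2/3}\ll d\ll n$, the divisor $n-\frac32\widehat{\mathrm{df}}$ asymptotically halves the worst-case error, and no procedure does better.

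One could hope to avoid these limits by tuning without estimating a penalty. In the same regimes, the minimax error is also a lower bound on the worst-case regret of every rule that tunes penalized SCM on a fixed grid containing zero. Our criterion attains that bound within a factor of eight.

#### Earlier work

Covariance penalties go back to Stein (1981) and Efron (2004). For projections onto cones, Meyer and Woodroofe (2000) observed that the right divisor lies between $n-2\,\mathrm{df}$ and $n-\mathrm{df}$. They proposed a coefficient near $1.5$ for monotone regression, and we give that number a minimax justification. For the lasso, Reid, Tibshirani, and Friedman (2016) study the divisor $n-\widehat{\mathrm{df}}$, and Yu and Bien (2019) give design-free upper bounds for variance estimation.

The idea of disguising a sparse signal as extra noise appears in Ingster, Tsybakov, and Verzelen (2010) and Verzelen (2012). Two results for white noise and independent Gaussian regressors are closest to ours. Verzelen and Gassiat (2018) find the rate $k\log p/n$ for estimating the explained variance in a range of sparsities $k$. Reeves, Xu, and Zadik (2019) locate the sharp threshold for the disguise at high signal-to-noise ratio. In a different setting, Wang, Brown, Cai, and Levine (2008) show that a rough mean slows the estimation of a variance function. Relative to these papers, we obtain exact constants over arbitrary designs, indexed by degrees of freedom, with dependent or heteroskedastic errors. We also bound the regret of tuning.

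#### Framework and notation

The pre-treatment outcome is $Y\in\mathbb R^n$ and the donor matrix is $X=(X_1,\dots,X_p)\in\mathbb R^{n\times p}$. As in PXL, we condition on $X$ and write $\mathcal H(X)$ for the convex hull of its columns. Throughout,
$$Y=\mu+\varepsilon,\qquad \mu\in\mathcal H(X),\qquad \varepsilon\sim N(0,\Sigma).\tag{1}$$
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and TV for total variation distance.

Section 2 defines the estimators and error models. Section 3 states the results, and Section 4 presents the example behind the lower bounds. Section 5 concludes. Proofs are in the Appendix.

## 2 The Synthetic Control Method

### 2.1 Fitted Values and the Covariance Penalty

For $\lambda\ge0$, the penalized SCM of Abadie and L'Hour (2021) solves
$$\min_{\beta\ge0,\ \mathbf 1^\top\beta=1}\ \|Y-X\beta\|^2+\lambda\sum_j\beta_j\|Y-X_j\|^2.\tag{2}$$
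The fitted vector $\hat Y_\lambda$ is unique, and its Jacobian $H_\lambda$ exists almost everywhere. We drop the subscript when $\lambda=0$, and write $r=Y-\hat Y$.

By Proposition A.4 of PXL, $H$ is the orthogonal projector onto the span of the differences between active donors. Put $\widehat{\mathrm{df}}=\operatorname{Tr}H$ and $\mathrm{df}=E\operatorname{Tr}H$. Stein's lemma gives
$$E\|\hat Y-\mu\|^2=E\|r\|^2+2T-\operatorname{Tr}\Sigma,\qquad T:=\sum_t\operatorname{Cov}(Y_t,\hat Y_t)=E\operatorname{Tr}(\Sigma H).$$
A *feasible criterion* is $\|r\|^2+2\hat T$, where $\hat T$ is any function of $(Y,X)$.

### 2.2 Three Models for the Errors

Fix $L>0$ and $0<s\le1$. Let $\mathcal F$ contain the functions $f:[0,1]\to[1/2,1]$ with $|f(x)-f(y)|\le L|x-y|^s$. We take $\Sigma=M(f)$ with $f\in\mathcal F$ unknown, in one of three models.

* **Serial correlation.** $M(f)_{tt'}=\int_0^1f(x)\cos(\pi(t-t')x)\,dx$. Here $f(x)$ is $2\pi$ times the spectral density at frequency $\pi x$.
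* **Heteroskedasticity.** $M(f)$ is diagonal, with entries $n\int_{(t-1)/n}^{t/n}f$.
* **Homoskedasticity.** $f\equiv\sigma^2$ is constant, so that $\Sigma=\sigma^2I$.

Let $\mathcal M_n$ be the set of triples $(X,\mu,\Sigma)$ satisfying (1), with $p$ arbitrary, $\Sigma$ in the chosen model, and $\mathrm{df}\le d=d_n$. In the first two models, define
$$w=\Big(\frac{(s+1)d}{2sLn}\Big)^{1/(s+1)},\qquad \rho=Lw^s.$$
In the third, define $w=1$ and $\rho=d/(2n)$.

**Assumption 2.1.** As $n\to\infty$, $d/n\to0$ and $\rho\sqrt d\to\infty$.

The second condition means $d\gg n^{2s/(3s+1)}$ in the first two models and $d\gg n^{2/3}$ in the third. It makes $d\rho$ dominate the $O(\sqrt d)$ sampling error of $\operatorname{Tr}(\Sigma H)$, which arises even when $\Sigma$ is known.

## 3 Limits on Information Criteria

### 3.1 The Minimax Error of the Penalty

Split $[0,1]$ into $J=\lceil1/w\rceil$ equal intervals $I_j$, and let $M_j=M(\mathbf 1_{I_j})$. The statistic $(J/n)r^\top M_jr$ averages either the residual periodogram over a frequency band or the squared residuals over a block of time. Define a pilot estimate and a corrected estimate by
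$$\tilde\Sigma=\sum_j\min\Big\{1,\frac Jn r^\top M_jr\Big\}M_j,\qquad \hat f_j=\frac Jn\Big[r^\top M_jr+2\operatorname{Tr}(\tilde\Sigma M_jH)-\tfrac12\operatorname{Tr}(\tilde\Sigma H)\Big].$$
Clip each $\hat f_j$ to $[1/2,1]$ and set $\hat\Sigma=\sum_j\hat f_jM_j$.

**Theorem 3.1 (Exact Minimax Error).** *In each of the three models, under Assumption 2.1,*
$$\inf_{\hat T}\ \sup_{\mathcal M_n}E|\hat T-T|=(1+o(1))\,d\rho,$$
*and $\hat T=\operatorname{Tr}(\hat\Sigma H)$ attains this value. For every $\delta>0$ there is a $C$ such that, for large $n$, the lower bound $(1-\delta)d\rho$ holds for a single donor matrix with $p\le n^C$.*

For $s=1$, the minimax error is $d\sqrt{Ld/n}$. The next result shows that it is due to the selection of donors.

**Proposition 3.1 (Least Squares Is Easier).** *Under Assumption 2.1, suppose instead that $\hat Y=HY$ for a fixed orthogonal projector $H$ of rank at most $d$, with $H\mu=\mu$. In the first two models, $T$ can be estimated with worst-case absolute error*
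$$O\big(d\,[(d/n)^s+(\log n/n)^{s/(2s+1)}]\big).$$
*In the third, the error is $O(d/\sqrt n)$. Both bounds are $o(d\rho)$.*

**Remark 3.1.** The robust penalties of PXL are weighted sums of the products $r_tr_{t'}H_{tt'}$. Take $\mu=0$, $\Sigma=I$, and donors $\pm Re_t$ for $t\le d$, where $e_t$ are coordinate vectors. As $R\to\infty$, all these products vanish with probability tending to one, while $T\to\lfloor d\rfloor$. Their worst-case error over $\mathcal M_n$ is thus at least $\lfloor d\rfloor$, for every kernel and bandwidth. This is the leverage problem of Chesher and Jewitt (1987), and it does not contradict results for fixed $p$. ∎

### 3.2 Homoskedastic Errors

For $c\in[1,2]$, let
$$\hat T_c=\widehat{\mathrm{df}}\cdot\frac{\|r\|^2}{\max\{n-c\,\widehat{\mathrm{df}},\ n/2\}}.$$
The truncation is inactive with probability tending to one. Apart from it, $c=1$ gives the criterion in Section 3.2 of PXL.

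**Corollary 3.1 (The Optimal Divisor).** *In the homoskedastic model, under Assumption 2.1,*
$$\sup_{\mathcal M_n}E|\hat T_c-T|=(1+o(1))\max\{2-c,\ c-1\}\,d^2/n.$$
*Hence $c=3/2$ is asymptotically minimax, and $c=1$ has twice the minimax error.*

When the degrees of freedom are a fixed fraction of $n$, the variance can only be bracketed. Let $\hat\sigma_c^2=n^{-1}\|r\|^2(1-\widehat{\mathrm{df}}/n)^{-c}$.

**Proposition 3.2 (Sharp Bounds on the Variance).** *Fix $\alpha\in(0,1)$, and consider (1) with $\Sigma=\sigma^2I$, $\sigma>0$, and $\mathrm{df}\le\alpha n$.*

*(a) Uniformly, $\hat\sigma_1^2/\sigma^2\le1+O_P(n^{-1/2})$ and $\hat\sigma_2^2/\sigma^2\ge1-O_P(n^{-1/2})$.*

*(b) For each $v\in(0,\alpha)$ there are donor matrices, with exponentially many columns, and priors $\nu$ such that the hypotheses $(\mu=0,\ \sigma^2=1)$ and $(\mu\sim\nu,\ \sigma^2=1-v)$ both satisfy $\mathrm{df}\le\alpha n$. The resulting laws of $Y$ have TV distance tending to zero.*

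Asymptotically, $\hat\sigma^2_{3/2}$ is therefore within a factor $(1-\alpha)^{-1/2}$ of $\sigma^2$, and no estimator can guarantee a smaller factor. The estimator of PXL is the lower endpoint $\hat\sigma_1^2$.

### 3.3 Selection of the Tuning Parameter

Fix a finite grid $\Lambda\subset[0,\infty)$ containing zero and at least one positive value. A *rule* $\hat\lambda$ is any $\Lambda$-valued function of $(Y,X)$, possibly randomized.

**Theorem 3.2 (Regret of Any Tuning Rule).** *In each of the three models, under Assumption 2.1,*
$$(1-o(1))\,d\rho\ \le\ \inf_{\hat\lambda}\sup_{\mathcal M_n}\Big\{E\|\hat Y_{\hat\lambda}-\mu\|^2-\min_{\lambda\in\Lambda}E\|\hat Y_\lambda-\mu\|^2\Big\}\ \le\ (8+o(1))\,d\rho.$$
*The upper bound holds for a minimizer of $\|Y-\hat Y_\lambda\|^2+2\operatorname{Tr}(\hat\Sigma H_\lambda)$.*

### 3.4 Discussion of the Assumptions

The lower bounds extend to any larger model. This includes models with misspecification, non-Gaussian errors, or heteroskedasticity and serial correlation together. The upper bounds need (1) and treat the error models separately.

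The estimator $\hat\Sigma$ uses $d$, $L$ and $s$, whereas $\hat T_{3/2}$ needs no such input. We make no minimax claim for $d$ below the range of Assumption 2.1, and we do not determine the constant in Theorem 3.2.

## 4 Two Panels That Cannot Be Told Apart

In the first panel, the treated unit's mean equals a single donor. In the second, it is an average of many donors, and the errors are slightly less variable.

**Proposition 4.1 (The Example).** *Take any of the three models under Assumption 2.1. Fix $\delta\in(0,1)$ and put $\gamma=2(1-\delta)d\rho$. There are constants $c,C>0$ such that, for large $n$, one can find*

* *a matrix $X$ with at most $n^C$ columns, one of them zero,*
* *covariances $\Sigma_0,\Sigma_1$ in the model, with $\Delta=\Sigma_0-\Sigma_1\succeq0$, and*
* *a finitely supported prior $\nu$ on $\mathcal H(X)$,*

*for which $\mathbb P_0=N(0,\Sigma_0)$ and $\mathbb P_1=\int N(\mu,\Sigma_1)\,d\nu(\mu)$ satisfy the following.*

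*(i) $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$.*

*(ii) We have $\mathrm{df}\le d-1$ at $(0,\Sigma_0)$, and at $(\mu,\Sigma_1)$ for all $\mu$ in the support of $\nu$. These $\mu$ satisfy $\|\mu\|^2\le d$.*

*(iii) With $\mathbb P_0$-probability tending to one, $\operatorname{Tr}(\Delta H)\ge\gamma$ and $\|\hat Y\|^2\ge\gamma$.*

*(iv) All donors are orthogonal to some unit vector $u$. Nonzero donors have norms between $cd/\sqrt{\log n}$ and $d$.*

The pool has two kinds of nonzero donors. An average of randomly chosen *masking* donors, once noise is added, looks like a draw from $N(0,\Delta)$ plus that noise. The SCM puts almost all its weight on *probing* donors, which lie in the directions where $\Delta$ is largest. Under serial correlation, these are the lowest frequencies.

Each kind is scaled so that its largest inner product with the noise is close to $d$. Since the weights sum to one, pooling the two kinds still gives fewer than $d$ degrees of freedom. The same budget thus serves both to hide $\Delta$ and to make $\Delta$ matter, which yields the exact constant.

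## 5 Conclusion

With a known error covariance, the penalty of a correctly specified SCM can be estimated to within $O(\sqrt d)$. With an unknown covariance, in the Gaussian models and regimes above, the best worst-case error is asymptotic to $d\rho$, which is of larger order. The homoskedastic criterion of PXL can be improved by exactly a factor of two. Their robust criteria can be improved in order, down to $d\rho$ and no further. Cross-validation faces the same lower bound on tuning regret as an information criterion does.

## Appendix A: Lemmas and Proofs of Main Results

**Notation.** Let $\theta=\hat Y-\mu$, so that $r=\varepsilon-\theta$. Put $S=\varepsilon^\top\theta$, $h=\operatorname{Tr}H$, and $Z(B)=\varepsilon^\top B\theta-\operatorname{Tr}(\Sigma BH)$. "W.h.p." means with probability tending to one. We repeatedly use $|\operatorname{Tr}(BH)|\le\|B\|h$. Assumption 2.1 implies that $d$ exceeds a positive power of $n$, and that $d\rho\gg\sqrt d$.

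**Proof roadmap.** Section A.1 gives three lemmas. Section A.2 constructs the example. Section A.3 derives the lower bounds from it and proves the upper bounds.

### A.1 Preliminary Lemmas

**Lemma A.1.** *Under (1) with $0\prec\Sigma\preceq I$:*

*(a) $\|\theta\|^2\le S$ and $ES=T\le\mathrm{df}$.*

*(b) For fixed $B$, $EZ(B)=0$ and $EZ(B)^2\le E\|B\theta\|^2+E\|BH\|_F^2$.*

*(c) Each of $S$, $\|\theta\|^2$ and $\operatorname{Tr}(\Sigma H)$ has variance at most $12\,\mathrm{df}$.*

*Proof.* Let $F$ be Lipschitz and $z$ standard normal. Then $z^\top F-\operatorname{div}F$ has mean zero and variance $E\|F\|^2+E\operatorname{Tr}[(\nabla F)^2]$ (Stein, 1981; Bellec & Zhang, 2021, Theorem 2.1). Taking $\varepsilon=\Sigma^{1/2}z$ and $F=\Sigma^{1/2}B\theta$ gives (b).

Since $\hat Y$ is the projection onto a convex set containing $\mu$, we have $r^\top\theta\ge0$. Together with $EZ(I)=0$, this gives (a).

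The first-order conditions imply $Hr=0$. Hence the gradients of $S$ and $\|\theta\|^2$ in $\varepsilon$ are $\theta+H\theta$ and $2H\theta$. By the Gaussian Poincaré inequality, both variances are at most $4E\|\theta\|^2\le4\,\mathrm{df}$. Finally, $\operatorname{Tr}(\Sigma H)=S-Z(I)$, where $EZ(I)^2\le2\,\mathrm{df}$, and $(2+\sqrt2)^2<12$. ∎

The map $M$ is linear and sends nonnegative functions to positive semidefinite matrices. It satisfies $M(1)=I$ and $\operatorname{Tr}M(g)=n\int g$. In particular, $\|M(g)\|\le\|g\|_\infty$.

**Lemma A.2.** *In the first two models:*

*(a) For $f\in\mathcal F$, an interval $I_j$ of length $1/J$, and $x\in I_j$,*
$$\Big|\frac Jn\operatorname{Tr}[M(\mathbf 1_{I_j})M(f)]-f(x)\Big|\le\frac{LJ^{-s}}{s+1}+L\Big(\frac{1+2\log n}{n}\Big)^s.$$

*(b) If $A=M(\mathbf 1_{[0,x_0]})$, then $\operatorname{Tr}(A-A^2)\le\frac12+\log n$.*

*Proof.* We have $\operatorname{Tr}[M(g)M(f)]=n\iint g(x)f(y)\kappa(x,y)\,dx\,dy$ for the following kernel $\kappa$. Under heteroskedasticity, $\kappa$ equals $n$ when $x$ and $y$ share a cell $((t-1)/n,t/n]$, and is zero otherwise. Under serial correlation,
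$$\kappa(x,y)=\tfrac12[F_n(x-y)+F_n(x+y)],\qquad F_n(z)=\frac{\sin^2(n\pi z/2)}{n\sin^2(\pi z/2)}.$$
In both cases $\int\kappa(x,y)\,dy=1$ and $0\le\kappa\le\min\{n,\ 1/(n|x-y|^2)\}$. For the second kernel, the bound follows from $\sin(\pi(x+y)/2)\ge\sin(\pi|x-y|/2)\ge|x-y|$. Moreover,
$$\int_0^1z\min\{n,1/(nz^2)\}\,dz=(\tfrac12+\log n)/n.$$
Since $\operatorname{Tr}(A-A^2)=n\int_0^{x_0}\int_{x_0}^1\kappa$, part (b) follows.

The same integral and Jensen's inequality bound $|\int\kappa(x',y)f(y)\,dy-f(x')|$ by the second term in (a). Average over $x'\in I_j$, and use $J\int_{I_j}|x'-x|^s\,dx'\le J^{-s}/(s+1)$. ∎

The next lemma is a Gaussian case of the soft covering lemma (Wyner, 1975; Han & Verdú, 1993). We include a proof to keep track of constants.

**Lemma A.3.** *Let $\xi_1,\dots,\xi_N$ be independent $N(0,\Gamma)$ vectors. Let $\Sigma\succ0$, and let $t_i$ be the eigenvalues of $\Sigma^{-1}\Gamma$. For $\eta\in(0,1)$,*
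$$E\,\mathrm{TV}\Big(\frac1N\sum_jN(\xi_j,\Sigma),\ N(0,\Sigma+\Gamma)\Big)\le2\sqrt\zeta,\qquad \zeta=N^{-\eta}\prod_i(1+t_i)^{\eta/2}(1+\eta^2t_i)^{1/2}.$$

*Proof.* Draw $Y\sim N(0,\Sigma+\Gamma)$ independently of the $\xi_j$. Let $W_j$ be the density ratio of $N(\xi_j,\Sigma)$ to $N(0,\Sigma+\Gamma)$ at $Y$. Given $Y$, the $W_j$ are i.i.d. with mean one. The left side equals $\frac12E|N^{-1}\sum_j W_j-1|$. Truncating at $N$ bounds it by
$$E[W_1\mathbf 1\{W_1>N\}]+\tfrac12\big(N^{-1}E[W_1^2\mathbf 1\{W_1\le N\}]\big)^{1/2}\le\zeta'+\tfrac12\sqrt{\zeta'},$$
where $\zeta'=N^{-\eta}EW_1^{1+\eta}$.

A linear change of variables reduces the moment to a product of scalar cases with $\Sigma=1$ and $\Gamma=t$. In such a case it equals $EW^\eta$ computed under $Y=\xi+z$, with $z$ an independent standard normal. Under that law,
$$\log W=\tfrac12\log(1+t)+\tfrac12\Big(\frac{Y^2}{1+t}-z^2\Big)=\tfrac12\log(1+t)+\sqrt{\frac t{1+t}}\,GG',$$
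where $G,G'$ are independent standard normals. The scalar moment is therefore
$$(1+t)^{\eta/2}\Big(1-\frac{\eta^2t}{1+t}\Big)^{-1/2}\le(1+t)^{\eta/2}(1+\eta^2t)^{1/2}.$$
Thus $\zeta'\le\zeta$. The claim follows, since it is trivial when $\zeta>1$. ∎

### A.2 Proof of Proposition 4.1

Let $\eta=\delta/10$.

**Step 1: The covariances.** Put $g(x)=2(1-5\eta)L(w^s-x^s)_+$ in the first two models, and $g\equiv(1-5\eta)d/n$ in the third. In all cases,
$$a:=\max g=2(1-5\eta)\rho\to0,\qquad n\textstyle\int g=(1-5\eta)d.$$
For large $n$, the functions $f_0=1-a/2+g/2$ and $f_1=f_0-g$ belong to the model. Let $\Sigma_i=M(f_i)$. Then $(1-a)I\preceq\Sigma_i\preceq I$, $\|\Delta\|\le a$, and $\operatorname{Tr}\Delta=(1-5\eta)d$.

Let $m+1$ be the number of eigenvalues of $\Delta$ that are at least $(1-\eta)a$. The trace gives $m\le d/a$. We claim that $m/d\to\infty$. In the third model, $m+1=n$, so the claim is immediate.

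In the other models, set $x_0=(\eta/2)^{1/s}w$ and $A=M(\mathbf 1_{[0,x_0]})$. Then $\Delta\succeq(1-\eta/2)aA$. By Lemma A.2(b), the eigenvalues of $A$ below $1-\eta/2$ sum to $O(\log n)$. Hence $m\ge nx_0-O(\log n)$, and the claim follows from $nw/d=(s+1)/(2s\rho)$.

Choose orthonormal eigenvectors for these $m+1$ eigenvalues. Let $u$ be one of them, and let $\Pi$ project onto the span of the others. Set $\Delta'=\Delta-(u^\top\Delta u)uu^\top$. Note that $\Delta\succeq(1-\eta)a\Pi$.

**Step 2: The donors.** Define
$$N=\lceil n^{4/\eta^2}\rceil,\quad \ell=\sqrt{2\log N},\quad k=\big\lceil(1+3\eta)\operatorname{Tr}\Delta/\ell^2\big\rceil,\quad D=(1-\eta)d.$$
Then $k\to\infty$ and $k\le n$. Besides the zero donor, draw independently

* $k$ groups of $N$ masking donors $k\xi_{ij}$, with $\xi_{ij}\sim N(0,\Delta'/k)$;
* $n$ groups of $N$ probing donors, each with law $N(0,D^2\Pi/(m\ell^2))$.

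All donors are orthogonal to $u$. The nonzero ones have root mean square norm of order $d/\ell$. By Gaussian concentration, a given norm deviates from that value by more than half with probability at most $2e^{-cd}$. A union bound gives (iv) w.h.p.

Let $\nu$ be the law of the average of $k$ masking donors, one chosen uniformly from each group. This is the structure of a sparse superposition code (Joseph & Barron, 2012). Averaged over the draw of $X$, a sample from $\nu$ has law $N(0,\Delta')$. Hence $\|\mu\|^2\le d$ w.h.p.

**Step 3: The laws are close.** The law $\mathbb P_1$ is the convolution of $N(0,\Sigma_1)$ with the $k$ empirical distributions of the groups $(\xi_{ij})_{j\le N}$. Replace these, one at a time, by $N(0,\Delta'/k)$. Convolution contracts TV, so Lemma A.3 bounds the expected cost of each replacement by $2\sqrt\zeta$. For large $n$,
$$\log\zeta\le-\eta\log N+\frac{\eta(1+\eta)\operatorname{Tr}\Delta}{2(1-a)k}\le-\eta\log N\Big[1-\frac{1+\eta}{(1-a)(1+3\eta)}\Big]\le-\eta^2\log N.$$
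The total expected cost is at most $2k/n^2\to0$. The resulting covariance $\Sigma_1+\Delta'$ differs from $\Sigma_0$ by a rank-one matrix of norm at most $a$. This contributes a further $O(a)$ in TV.

**Step 4: The fit uses the probing donors.** Let $Y=\varepsilon\sim\mathbb P_0$, independently of the donors. By Chebyshev's inequality, $\|\Pi\varepsilon\|^2=m(1+o_P(1))$ and $\varepsilon^\top\Delta'\varepsilon\le(1+o_P(1))\operatorname{Tr}\Delta$.

The maximum of at most $nN$ standard normals is w.h.p. below $\sqrt{2\log(nN)}\le(1+\eta^2/8)\ell$. Conditioning on $\varepsilon$, we obtain
$$\max_{\text{probing}}\varepsilon^\top X_j\le(1+\eta^2/8)D+o_P(d)\tag{3}$$
and, w.h.p.,
$$\max_{\text{masking}}\varepsilon^\top X_j\le(1+o(1))(1+\eta^2/8)\sqrt{1+3\eta}\,(1-5\eta)d\le(1-\eta)D.\tag{4}$$
Bound (4) also holds for $\varepsilon^\top(I-\Pi)X_j$, because $(I-\Pi)\Delta'(I-\Pi)\preceq\Delta'$.

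From each probing group, choose the donor that maximizes $\varepsilon^\top X_j$. Let $\theta^\circ$ be the average of these $n$ donors. With $v=\Pi\varepsilon/\|\Pi\varepsilon\|$,
$$\theta^\circ=\frac D{\ell\sqrt m}(\bar Gv+\bar W).$$
Here $\bar G$ is an average of $n$ maxima of $N$ standard normals, so $\bar G=\ell(1+o_P(1))$. The selection does not affect components orthogonal to $v$, so $\bar W\sim N(0,(\Pi-vv^\top)/n)$ given $\varepsilon$. Consequently,
$$\varepsilon^\top\theta^\circ=D+o_P(d),\qquad\|\theta^\circ\|^2=O_P(d^2/m+d^2/n)=o_P(d).$$
Since $\|\varepsilon-\theta\|\le\|\varepsilon-\theta^\circ\|$, it follows that $S\ge D-o_P(d)$.

Let $\omega$ be the total weight that an SCM solution puts on non-probing donors. By (3) and (4),
$$S\le D(1+\eta^2/8-\eta\omega)+o_P(d).$$
Thus $\omega\le\eta/8+o_P(1)$. Only masking donors contribute to $(I-\Pi)\theta$, so $\varepsilon^\top(I-\Pi)\theta\le\omega D$ w.h.p. We conclude that, w.h.p.,
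$$S\le(1-\eta/2)d,\qquad\varepsilon^\top\Pi\theta\ge(1-3\eta/2)d.\tag{5}$$

By Markov's inequality, we can now fix a sequence of donor matrices for which (i) and (iv) hold, $\nu(\|\mu\|^2\le d)\to1$, and (5) holds with $\mathbb P_0$-probability tending to one.

**Step 5: Degrees of freedom.** A median lies within one standard deviation of the mean. Also, $\mathrm{df}\le T/(1-a)$. Suppose that $S\le x$ or $\operatorname{Tr}(\Sigma H)\le x$ has probability at least one half. Lemma A.1 then gives
$$T\le x+\sqrt{24T}.\tag{6}$$
By (5) and (6), $T\le(1-\eta/2+o(1))d$ under $\mathbb P_0$. Hence $\mathrm{df}\le d-1$ there.

By Lemma A.1(c) and $\Sigma_1\preceq\Sigma_0$, the event $\{\operatorname{Tr}(\Sigma_1H)\le(1-\eta/3)d\}$ holds w.h.p. under $\mathbb P_0$. It depends only on $Y$, so it also holds w.h.p. under $\mathbb P_1$. It therefore has probability at least one half at every $\mu$ outside a set of $\nu$-mass $o(1)$. For those $\mu$, (6) gives $\mathrm{df}\le d-1$.

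Condition $\nu$ on those $\mu$ and on $\|\mu\|^2\le d$. This changes $\mathbb P_1$ by $o(1)$ in TV and proves (ii).

**Step 6: Separation.** Under $\mathbb P_0$, Lemma A.1(b) and (5) give, w.h.p.,
$$\operatorname{Tr}(\Pi H)\ge\varepsilon^\top\Pi\theta-Z(\Pi)-ah\ge(1-2\eta)d.$$
Hence $\operatorname{Tr}(\Delta H)\ge(1-3\eta)ad$. By the Cauchy–Schwarz inequality, w.h.p.,
$$\|\hat Y\|^2\ge\frac{(\varepsilon^\top\Pi\theta)^2}{\|\Pi\varepsilon\|^2}\ge(1-3\eta)\frac{d^2}m\ge(1-3\eta)ad.$$
Since $(1-3\eta)ad\ge2(1-8\eta)d\rho\ge\gamma$, this proves (iii). ∎

### A.3 Proofs of Main Results

#### A.3.1 Proof of Theorem 3.1

By Lemma A.1(c), uniformly on $\mathcal M_n$,
$$E|\operatorname{Tr}(\Sigma H)-T|=O(\sqrt d)=o(d\rho).\tag{7}$$

**Lower bound.** Use the example. By (7), the worst-case error of any $\hat T$ is, up to $o(d\rho)$, at least
$$\frac12\sum_{i=0}^1E_{\mathbb P_i}|\hat T-\operatorname{Tr}(\Sigma_iH)|\ge\frac12\int\operatorname{Tr}(\Delta H)\min(d\mathbb P_0,d\mathbb P_1)\ge(1-o(1))\frac\gamma2.$$
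The last step uses (i) and (iii). Since $\delta$ is arbitrary, both lower bound claims follow.

**Upper bound.** By (7), it suffices to prove that, uniformly on $\mathcal M_n$,
$$E\big[\|\hat\Sigma-\Sigma\|\,h\big]\le(1+o(1))\,d\rho.\tag{8}$$
Put $q=J/n$. Let $b_n$ be the bound in Lemma A.2(a), with $b_n=0$ in the third model. The choice of $w$, together with $nw\gg\log n$, gives
$$qd\asymp\rho,\qquad b_n+qd/2=(1+o(1))\rho.\tag{9}$$

Let $Q_j=\varepsilon^\top M_j\varepsilon-\operatorname{Tr}(M_j\Sigma)$. Expanding $r=\varepsilon-\theta$ yields
$$\begin{aligned}&r^\top M_jr+2\operatorname{Tr}(\Sigma M_jH)-\tfrac12\operatorname{Tr}(\Sigma H)-\operatorname{Tr}(M_j\Sigma)\\&\qquad=\big(\theta^\top M_j\theta-\tfrac12S\big)+\big(Q_j-2Z(M_j)+\tfrac12Z(I)\big).\end{aligned}\tag{10}$$
Since $0\le\theta^\top M_j\theta\le S$, the first term on the right has absolute value at most $S/2$.

Let $U$ be the maximum over $j$ of the absolute value of the second term. We claim that $EU^2=o(d^2)$. Because $\sum_jM_j^2\preceq I$, Lemma A.1 gives $\sum_jEZ(M_j)^2\le2d$, and also $EZ(I)^2\le2d$.

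For $A\succeq0$ and standard normal $z$, Laurent and Massart (2000, Lemma 1) give
$$P\big(|z^\top Az-\operatorname{Tr}A|>2\|A\|_F\sqrt x+2\|A\|x\big)\le2e^{-x}.$$
The matrix $\Sigma^{1/2}M_j\Sigma^{1/2}$ has norm at most one and trace at most $1/q$. A union bound therefore gives
$$E\max_jQ_j^2=O(q^{-1}\log n+\log^2n).\tag{11}$$
This is $o(d^2)$ because $qd^2\asymp d\rho\gg\log n$, which proves the claim.

Clipping does not increase the distance to $f$. Hence (10) and Lemma A.2(a) imply
$$\|\tilde\Sigma-\Sigma\|\le b_n+q\big(\tfrac12S+U+\tfrac52h\big),\qquad\|\hat\Sigma-\Sigma\|\le b_n+q\big(\tfrac12S+U+\tfrac52\|\tilde\Sigma-\Sigma\|h\big).$$
The first inequality shows that $E\|\tilde\Sigma-\Sigma\|=O(\rho)\to0$. We also have $\|\tilde\Sigma-\Sigma\|\le1$.

By Lemma A.1(c), $h\le2\operatorname{Tr}(\Sigma H)\le2d+V$ for some $V\ge0$ with $EV^2=O(d)$. It follows that
$$E[Sh]\le d^2+O(d^{3/2}),\qquad E[Uh]=o(d^2),\qquad E[\|\tilde\Sigma-\Sigma\|h^2]=o(d^2).$$
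Multiply the bound on $\|\hat\Sigma-\Sigma\|$ by $h$ and take expectations. Then (9) gives (8). ∎

#### A.3.2 Proof of Proposition 3.1

In the third model, use $h\|r\|^2/(n-h)$. It is unbiased and has standard deviation $O(d/\sqrt n)$.

In the other models, take $J=\lfloor\min\{n/(6d),(n/\log n)^{1/(2s+1)}\}\rfloor$ and define $M_j$ as before. Let $C_j=M_jH+HM_j-HM_jH$. Then $E[r^\top M_jr]=\operatorname{Tr}(M_j\Sigma)-\operatorname{Tr}(C_j\Sigma)$, and $|\operatorname{Tr}(C_jB)|\le3d\|B\|$ for every $B$.

Identify $v\in\mathbb R^J$ with a step function. The map
$$v\mapsto\big((J/n)[r^\top M_jr+\operatorname{Tr}(C_jM(v))]\big)_{j\le J}$$
is a contraction with constant $1/2$ in the supremum norm. By Lemma A.2(a), its fixed point satisfies
$$\|v-f\|_\infty\le O(J^{-s})+\frac Jn\max_j|r^\top M_jr-E[r^\top M_jr]|+\tfrac12\|v-f\|_\infty.$$
The argument for (11) applies to these quadratic forms. Thus $E\|v-f\|_\infty=O(J^{-s}+\sqrt{J\log n/n})$, and $\operatorname{Tr}(M(v)H)$ has the stated error.

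Assumption 2.1 gives $(d/n)^s=o(\rho)$ and $\rho\gg n^{-s/(3s+1)}$. In the third model, it gives $\rho\gg n^{-1/3}$. The errors are therefore $o(d\rho)$. ∎

#### A.3.3 Proof of Corollary 3.1

Let $Q=\|\varepsilon\|^2-n\sigma^2$, so that $EQ^2=O(n)=o(d^2)$. We have
$$\|r\|^2-\sigma^2(n-ch)=\big[\|\theta\|^2-(2-c)S\big]+Q-cZ(I).$$
The bracket lies between $-(2-c)S$ and $(c-1)S$.

On $\{h\le3d\}$, the divisor is $n-ch=n(1-o(1))$. On the complement, $h\le3V$ with $V$ as in Section A.3.1. That event contributes at most $(6/n)E[(|Q|+2S+2h)V]=o(d^2/n)$ to $E|\hat T_c-\sigma^2h|$. The upper bound now follows from (7) and $E[Sh]\le(1+o(1))d^2$.

Both $S$ and $h$ are at most $d+O_P(\sqrt d)$. The same identity therefore gives, uniformly on $\mathcal M_n$,
$$-(2-c)-o_P(1)\le\frac n{d^2}(\hat T_c-\sigma^2h)\le c-1+o_P(1).$$
In the example, $(\sigma_0^2-\sigma_1^2)h\ge(1-\delta)d^2/n$ w.h.p. Apply the right inequality under $\mathbb P_1$ and transfer it to $\mathbb P_0$ by (i). This gives
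$$\frac n{d^2}(\hat T_c-\sigma_0^2h)\le-(2-c-\delta)+o_P(1).$$
Transferring the left inequality in the other direction gives a normalized error of at least $c-1-\delta-o_P(1)$ under $\mathbb P_1$. Use (7) and let $\delta\downarrow0$. ∎

#### A.3.4 Proof of Proposition 3.2

(a) Rescale so that $\sigma=1$. By Lemma A.1, $\varepsilon^\top r=n-h+O_P(\sqrt n)$ and $n-h\ge(1-\alpha)n-O_P(\sqrt n)$. Both claims follow from $\|r\|^2\le\varepsilon^\top r\le\|\varepsilon\|\|r\|$.

(b) Choose $v<v_1<v_2<\alpha$. Draw $N=\lceil(1-v_1)^{-n/2}\rceil$ independent vectors $\xi_j\sim N(0,vI)$. Apply Lemma A.3 with $\Sigma=(1-v)I$. For a small fixed $\eta$,
$$\zeta\le\Big[\Big(\frac{1-v_1}{1-v}\Big)^\eta\Big(1+\frac{\eta^2v}{1-v}\Big)\Big]^{n/2}\to0.$$
Discard the vanishing fraction of vectors with $\|\xi_j\|^2>v_1n$. Let $\nu$ be uniform on the rest, and use them together with zero as donors.

The squared cosine between $\varepsilon$ and $\xi_j$ has law $\mathrm{Beta}(\frac12,\frac{n-1}2)$. It exceeds $v_2$ with probability at most $(1-v_2)^{(n-1)/2}=o(1/N)$. Under $(\mu,\sigma^2)=(0,1)$, it follows that $S\le\|\varepsilon\|\sqrt{v_1v_2n}\le v_2n$ w.h.p.

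Fix donor matrices for which this holds and the TV distance vanishes. By Lemma A.1 and rescaling, $\operatorname{Var}h\le12\,\mathrm{df}$ under either variance. Thus $\mathrm{df}\le(v_2+o(1))n$ under the first hypothesis, and $h\le(v_2+\alpha)n/2$ w.h.p. under both. As in Step 5 of Section A.2, removing $o(1)$ of the mass of $\nu$ leaves only means with $\mathrm{df}\le\alpha n$. ∎

#### A.3.5 Proof of Theorem 3.2

**Lower bound.** Start from the example, and let $Y,\hat Y,\theta,H$ continue to refer to it. Set $R=n^2$ and $b=(E_{\mathbb P_0}\|\theta\|^2-\gamma)_+\le d$. Replace each donor $X_j$ by the pair $X_j\pm Ru$, and replace the outcome by $Y+(R-\sqrt b)u$.

Because all $X_j$ are orthogonal to $u$, problem (2) separates. On $u^\perp$, the fit is that of the original problem. Along $u$, it is $(1+\lambda)$ times the outcome's coordinate, clipped to $[-R,R]$. The degrees of freedom at $\lambda=0$ rise by at most one, so the new triples lie in $\mathcal M_n$.

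For $\lambda>0$, the zero donor solves the original problem whenever
$$2(1+\lambda)Y^\top X_j\le\lambda\|X_j\|^2\quad\text{for all }j.$$
By (ii), (iv) and a union bound, this fails with probability smaller than any power of $1/n$. Outside a similarly negligible event, the fitted coordinate along $u$ is $R$. All losses are $O(n^4)$, so these events can be ignored.

Every positive $\lambda\in\Lambda$ then has loss $\|\mu\|^2+b$. The loss at $\lambda=0$ is $\|\theta\|^2$ plus a term between zero and $(u^\top\varepsilon)^2$. Put $\psi=E\|\theta\|^2-\|\mu\|^2-b$. By Lemma A.1(c), the regret of any rule equals
$$\psi\,P(\hat\lambda=0)-\min(0,\psi)+O(\sqrt d).\tag{12}$$
Under $\mathbb P_0$, (iii) and the choice of $b$ give $\psi=(1+o(1))\gamma$.

Define $G_i=\|\hat Y\|^2-2Y^\top\hat Y+2\operatorname{Tr}(\Sigma_iH)-b$, a function of $Y$. At any of our triples with covariance $\Sigma_i$,
$$G_i=\|\theta\|^2-\|\mu\|^2-b-2Z(I)-2\varepsilon^\top\mu,$$
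so $E(G_i-\psi)^2=O(d)$. Under $\mathbb P_0$, (iii) gives
$$G_1=G_0-2\operatorname{Tr}(\Delta H)\le-\gamma+o_P(\gamma).$$
By (i), the same bound holds under $\mathbb P_1$. After removing $o(1)$ of the mass of $\nu$, we therefore have $\psi\le-(1-o(1))\gamma$ throughout its support.

By (12), the average regret over the two hypotheses is at least
$$(1-o(1))\frac\gamma2\big[\mathbb P_0(\hat\lambda=0)+\mathbb P_1(\hat\lambda>0)\big]-O(\sqrt d)\ge(1-o(1))\frac\gamma2.$$
Let $\delta\downarrow0$.

**Upper bound.** Expanding (2) shows that $\hat Y_\lambda$ is the proximal map, evaluated at $(1+\lambda)Y$, of the convex function
$$x\mapsto\tfrac\lambda2\min\Big\{\sum_j\beta_j\|X_j\|^2:\ X\beta=x,\ \beta\ge0,\ \mathbf 1^\top\beta=1\Big\}.$$
Hence $H_\lambda$ is symmetric and $0\preceq H_\lambda\preceq(1+\lambda)I$ almost everywhere.

Let $\hat\lambda$ be the rule in the theorem. Let $\lambda^\circ$ minimize the infeasible criterion $\mathrm{IC}^\circ(\lambda)=\|Y-\hat Y_\lambda\|^2+2\operatorname{Tr}(\Sigma H_\lambda)$. The projection property gives $\|Y-\hat Y_\lambda\|^2\ge\|r\|^2+\|\hat Y_\lambda-\hat Y\|^2$. Both $\Sigma$ and $\hat\Sigma$ lie between $I/2$ and $I$. Comparing each minimizer with $\lambda=0$ therefore yields
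$$\|\hat Y_\lambda-\hat Y\|^2+\operatorname{Tr}H_\lambda\le2h\qquad\text{for }\lambda\in\{\hat\lambda,\lambda^\circ\}.\tag{13}$$
It follows that $\mathrm{IC}^\circ(\hat\lambda)-\mathrm{IC}^\circ(\lambda^\circ)\le8\|\hat\Sigma-\Sigma\|h$.

Put $\theta_\lambda=\hat Y_\lambda-\mu$ and $Z_\lambda=\varepsilon^\top\theta_\lambda-\operatorname{Tr}(\Sigma H_\lambda)$. Then $EZ_\lambda=0$ and $\|\theta_\lambda\|^2=\mathrm{IC}^\circ(\lambda)+2Z_\lambda-\|\varepsilon\|^2$. By (8), the regret is at most $(8+o(1))d\rho+2EZ_{\hat\lambda}$.

To bound the last term, we use the Gaussian change of variables formula, as in Ramer (1974). Write $\varepsilon=\Sigma^{1/2}z$, $F=\Sigma^{1/2}\theta_\lambda$, and $t=d^{-1/2}$. For large $n$, $t(1+\lambda)\le1/2$ on $\Lambda$. Then $z\mapsto z-tF(z)$ is a bi-Lipschitz bijection, so
$$E\big[\det(I-t\nabla F)\exp(tz^\top F-t^2\|F\|^2/2)\big]=1.$$
Since $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, we obtain
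$$E\exp(tZ_\lambda-t^2V_\lambda)\le1,\qquad V_\lambda=\tfrac12\|\theta_\lambda\|^2+(1+\lambda)\operatorname{Tr}H_\lambda.$$
Summing over $\Lambda$ and applying Jensen's inequality gives $EZ_{\hat\lambda}\le t^{-1}\log|\Lambda|+tEV_{\hat\lambda}$. By (13) and Lemma A.1(a), $EV_{\hat\lambda}=O(d)$. Thus $EZ_{\hat\lambda}\le O(\sqrt d)=o(d\rho)$. ∎
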